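# Exact Multiobjective Preexpectations: The Finite Achievable Points of Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each way of resolving the nondeterminism of a probabilistic program yields a vector of expected outcomes. Verscht et al. gave a transformer that computes the Scott closure of the downward closure of these vectors, and left open which points are attained. We remove both closures for vectors with finite coordinates. Our *exact preexpectation transformer* acts on arbitrary convex sets and computes precisely the finite outcomes of mixed determinizations. It applies to all pGCL programs over a countable state space and all nonnegative postexpectations, without termination or boundedness assumptions. It handles lower bounds, upper bounds and equalities together. For $n$ objectives, mixing $n+1$ pure determinizations suffices. We also show that no compositional set-valued transformer is exact at infinite targets, and that exact achievability is $\Sigma^1_1$-complete for effectively presented programs.

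## 1 Introduction

A program with coin flips and nondeterministic branches can be read as a planning problem. A solution is a *determinization*, obtained by strengthening the guards until no choice remains. When several expected values matter, one also needs *mixed* determinizations, which select one of finitely many determinizations by an initial lottery.

Verscht, Mertens, Batz, Junges, Kaminski and Katoen [1] introduced a transformer $\mathsf{mop}$ for this setting. Their main theorem [1, Section 5.3] states that

$$\mathsf{mop}[C](\downarrow\! f)(\sigma)=\mathrm{cl}\big(\mathrm{Ach}(C,f,\sigma)\big).\tag{1}$$

Here $\mathrm{Ach}$ is the set of vectors dominated by the outcome of a mixed determinization, and $\mathrm{cl}$ is Scott closure.

Two kinds of information are lost in (1). Scott closure adds points that no determinization reaches, so $\mathsf{mop}$ cannot tell whether a Pareto optimal point is attained. Downward closure hides whether an objective can be kept small. Both exact achievability and the combination of maximization with minimization are left open in [1].

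We prove a version of (1) with neither closure. It holds for all targets with finite coordinates, even if the optimal values of the objectives are infinite. Two difficulties arise. Without closure, neither the least nor the greatest fixpoint of the usual loop functional is correct. Moreover, determinizations have no memory, and the finite-horizon argument behind (1) eliminates memory only up to an error.

**Contributions.**

- We define a compositional transformer $\mathsf{xmop}$ and prove that it computes exactly the finite outcomes of mixed determinizations, with sharp bounds on the size of the mixture (Section 5). The set in (1) is recovered by taking a closure.
- We obtain a sound and semantically complete invariant rule for finite targets, without termination or boundedness conditions (Section 6).
- We show that the restriction to finite targets is necessary for compositional set-valued transformers. For effective programs, achievability is $\Sigma^1_1$-complete, whereas almost achievability is in $\Pi^0_2$ (Section 7).

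Section 8 gives a case study. The two results on which the main theorem rests are proved in the appendices.

## 2 Overview

The following program $C_{\mathrm{count}}$ counts for as long as it likes:

```
i := 0; c := 1;
while (c = 1) { if true → {c := 0} □ true → {i := i + 1} }
```

Take $f=\big(\frac{i}{i+1},\frac1{i+1}\big)$. A pure determinization either stops at some $k$, with outcome $\big(\frac{k}{k+1},\frac1{k+1}\big)$, or diverges, with outcome $(0,0)$.

### 2.1 State of the Art: Almost Achievable Points

Here $\mathsf{mop}$ returns the closed triangle with corners $(0,0)$, $(1,0)$ and $(0,1)$. The corner $(1,0)$ is not achievable. The set of actual outcomes is smaller still: it is the triangle without the segment $(0,1]\times\{0\}$. For instance, no determinization makes the first objective at least $1/2$ while keeping the second at $0$.

### 2.2 From Almost to Exact Achievability

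One might simply drop Scott closedness from the domain of $\mathsf{mop}$. For the loop that flips a fair coin until it shows heads, with postexpectation $[0,1]$, the least fixpoint is then $[0,1)$. It misses the termination probability $1$. The greatest fixpoint errs in the other direction: the loop of $C_{\mathrm{count}}$ can justify any vector by postponing it forever.

Our loop rule divides a claimed vector into a part *paid* by runs that leave the loop within finitely many iterations, and a part *promised* by the runs that continue. We require the promised part to be at most half of the claim, and every promise must be justified in the same way. Outstanding promises then vanish geometrically. One auxiliary objective suffices to record their size.

## 3 Probabilistic Programs

We use the language pGCL of [1] over a countable set $\Sigma$ of states:

$$C::=\mathtt{skip}\mid x:=e\mid C;C\mid \mathtt{if}\ \varphi_1\to\{C\}\ \square\ \varphi_2\to\{C\}\mid\{C\}[q]\{C\}\mid\mathtt{while}(\varphi)\{C\}.$$

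As in [1], expressions, guards and probabilities $q:\Sigma\to[0,1]$ are arbitrary functions of the state, and $\varphi_1\lor\varphi_2$ must hold everywhere.

A *pure determinization* replaces the guards of each occurrence of a guarded choice by guards $\varphi_1'\models\varphi_1$ and $\varphi_2'\models\varphi_2$, exactly one of which holds in each state [2]. A *mixed determinization* runs a pure determinization drawn from a finitely supported distribution.

The *operational Markov decision process* (MDP) $\mathcal M_C$ has as states the pairs of a program location and a program state. Different occurrences of the same subprogram have different locations, and states at the exit location are terminal. At a guarded choice the actions are the enabled branches. Elsewhere there is one action, which performs the usual execution step. Thus the pure determinizations of $C$ are exactly the memoryless deterministic (MD) schedulers of $\mathcal M_C$.

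## 4 Reasoning about Exact Outcomes

Write $\mathbb R_+=[0,\infty)$, let $|x|$ be the $\ell_1$-norm, and put $0\cdot\infty=0$. A *postexpectation* is a map $f:\Sigma\to[0,\infty]^n$. If a mixed determinization $C'$ started in $\sigma$ has the subdistribution $\mu$ of final states, its componentwise weakest preexpectation is [2, Theorem 3.2]

$$\mathsf{wp}[C'](f)(\sigma)=\sum_\tau\mu(\tau)f(\tau).$$

**Definition 4.1 (Outcomes and Achievable Points).** $\mathrm{Val}(C,f,\sigma)$ is the set of these vectors as $C'$ ranges over the mixed determinizations of $C$. Its downward closure in $[0,\infty]^n$ is $\mathrm{Ach}(C,f,\sigma)$.

To treat both sets at once, let $J\subseteq\{1,\dots,n\}$. We write $x\le_J y$ if $x_i\le y_i$ for $i\in J$ and $x_i=y_i$ for $i\notin J$.

> **Problem.** Given $C$, $f$, $\sigma$ and $J$, for which $p\in\mathbb R_+^n$ is there a mixed determinization $C'$ with $p\le_J\mathsf{wp}[C'](f)(\sigma)$?

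## 5 The Exact Preexpectation Transformer

### 5.1 A Domain without Closure Conditions

Let $\mathbb X_n$ be the set of maps from $\Sigma$ to convex, possibly empty, subsets of $\mathbb R_+^n$. Under pointwise inclusion $\sqsubseteq$ it is a complete lattice. Its supremum $\bigsqcup$ is the pointwise convex hull of the union.

We write $\oplus$ for the Minkowski sum. Scalars act elementwise, with the convention that $0\cdot A=\{0\}$ even when $A$ is empty. A postexpectation $f$ is represented in $\mathbb X_n$ by

$$\langle f\rangle_J(\sigma)=\{x\in\mathbb R_+^n\mid x\le_J f(\sigma)\}.$$

### 5.2 Inductive Computation of Exact Preexpectations

Three operations manage the auxiliary objective. For $F,Y\in\mathbb X_n$ and $X\in\mathbb X_{n+1}$, put

$$F^\circ(\sigma)=F(\sigma)\times\{0\},\qquad Y^\bullet(\sigma)=\{(y,|y|)\mid y\in Y(\sigma)\},$$

$$\mathrm{half}(X)(\sigma)=\{y\mid (y,t)\in X(\sigma)\text{ for some }t\le|y|/2\}.$$

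All three are monotone. They preserve convexity because $|\cdot|$ is linear on $\mathbb R_+^n$.

**Definition 5.1 (Exact Preexpectation Transformer).** The maps $\mathsf{xmop}[C]:\mathbb X_n\to\mathbb X_n$ are defined by induction on $C$, simultaneously for all $n$:

| $C$ | $\mathsf{xmop}[C](F)$ |
|---|---|
| $\mathtt{skip}$ | $F$ |
| $x:=e$ | $F[x/e]$ |
| $C_1;C_2$ | $\mathsf{xmop}[C_1](\mathsf{xmop}[C_2](F))$ |
| $\mathtt{if}\ \varphi_1\to\{C_1\}\ \square\ \varphi_2\to\{C_2\}$ | $\lambda\sigma.\ \mathrm{conv}\bigcup_{i:\,\sigma\models\varphi_i}\mathsf{xmop}[C_i](F)(\sigma)$ |
| $\{C_1\}[q]\{C_2\}$ | $q\cdot\mathsf{xmop}[C_1](F)\oplus(1-q)\cdot\mathsf{xmop}[C_2](F)$ |
| $\mathtt{while}(\varphi)\{B\}$ | $\mathrm{gfp}\ \Psi_F$ |

In the last row,

$$\Phi_F(X)=[\neg\varphi]\cdot F^\circ\oplus[\varphi]\cdot\mathsf{xmop}[B](X),\qquad \Psi_F(Y)=\bigsqcup_{k\ge1}\mathrm{half}\big(\Phi_F^k(Y^\bullet)\big).$$

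The definition is sound by induction on $C$. If $\mathsf{xmop}[B]$ is monotone, then $\Psi_F(Y)$ is monotone in both $F$ and $Y$. By Knaster–Tarski, the greatest fixpoint exists and is monotone in $F$.

### 5.3 Equivalence of Exact Preexpectations and Achievability

**Theorem 5.2 (Main Theorem).** For every program $C$, postexpectation $f:\Sigma\to[0,\infty]^n$, state $\sigma$ and $J\subseteq\{1,\dots,n\}$,

$$\mathsf{xmop}[C](\langle f\rangle_J)(\sigma)=\{p\in\mathbb R_+^n\mid p\le_J\mathsf{wp}[C'](f)(\sigma)\text{ for some mixed determinization }C'\text{ of }C\}.$$

In particular, the left side is $\mathrm{Ach}(C,f,\sigma)\cap\mathbb R_+^n$ for $J=\{1,\dots,n\}$, and $\mathrm{Val}(C,f,\sigma)\cap\mathbb R_+^n$ for $J=\emptyset$.

Each such $p$ has a witness $C'$ that mixes at most $n+1$ pure determinizations, whose guards agree outside a finite set of states. If $J\ne\emptyset$, at most $n$ are needed.

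*Proof.* We use two results about general schedulers, which may use memory and randomization.

- **Theorem B.2.** A finite vector $p$ lies in $\mathsf{xmop}[C](F)(\sigma)$ iff $p=\sum_{\tau\in\mathrm{supp}\,\mu}\mu(\tau)g(\tau)$, where $\mu$ is the subdistribution of final states under some scheduler of $\mathcal M_C$ from $\sigma$, and $g(\tau)\in F(\tau)$ on $\mathrm{supp}\,\mu$.
- **Theorem A.1.** Every finite expected terminal reward vector of a scheduler is a convex combination of the finite reward vectors of at most $n+1$ MD schedulers that agree outside a finite set.

For "$\supseteq$", let $C'$ witness $p$, and let $\mu$ be its subdistribution of final states. For $i\notin J$ put $g_i=f_i$, which is finite on $\mathrm{supp}\,\mu$. For $i\in J$, choose $h_i\le f_i$ whose $\mu$-expectation is finite and at least $p_i$. We can take $h_i=f_i$ if $f_i$ has finite expectation, and $h_i=\min(f_i,k)$ for large $k$ otherwise. Scale $h_i$ down to a function $g_i$ of expectation $p_i$. Then $g(\tau)\in\langle f\rangle_J(\tau)$ on $\mathrm{supp}\,\mu$, and Theorem B.2 applies.

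For "$\subseteq$", take $\mu$ and $g$ from Theorem B.2, and put $g=f$ outside $\mathrm{supp}\,\mu$. Then $g\le_J f$ everywhere. Theorem A.1, with terminal reward $g$, gives a mixture $C'$ of the required form with

$$p=\mathsf{wp}[C'](g)(\sigma)\le_J\mathsf{wp}[C'](f)(\sigma).$$

Finally, let $j\in J$. The $g$-outcomes of the components of $C'$ span a polytope containing $p$. Increase $p_j$ as far as possible within this polytope. If the polytope is an $n$-dimensional simplex, the resulting point lies on a facet. Otherwise the polytope has dimension below $n$. In both cases, Carathéodory's theorem expresses the point using at most $n$ of the components. ∎

Both bounds are sharp. For a program that chooses among the outcomes $0,e_1,\dots,e_n$, the target $\frac1{n+1}(1,\dots,1)$ with $J=\emptyset$ needs $n+1$ components, and the target $\frac1n(1,\dots,1)$ needs $n$.

The theorem also covers minimization. Suppose we want expectation at least $p_i$ for $i\in J$ and at most $p_i$ for $i\notin J$, with $p$ finite. This is possible iff $\mathsf{xmop}[C](\langle f\rangle_J)(\sigma)$ contains some $x$ with $x_i=p_i$ on $J$ and $x_i\le p_i$ off $J$.

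**Corollary 5.3.** For $J=\{1,\dots,n\}$, we have $\mathsf{mop}[C](\downarrow\! f)(\sigma)=\mathrm{cl}\big(\mathsf{xmop}[C](\langle f\rangle_J)(\sigma)\big)$.

*Proof.* Each achievable point is the supremum of the chain of its finite truncations, which are achievable. So $\mathrm{Ach}$ and its finite part have the same Scott closure. Apply (1) and Theorem 5.2. ∎

## 6 Invariant-Based Reasoning for Loops

The subinvariant rules of [1, Section 6] need termination assumptions, and all lower-bound rules there establish only almost achievability. The following rule needs no such assumption and, by Theorem 5.2, certifies that a determinization exists.

**Theorem 6.1 (Halving Invariants).** Let $W$ be a loop and $F\in\mathbb X_n$. Then $p\in\mathsf{xmop}[W](F)(\sigma)$ iff there is $I\in\mathbb X_n$ with $p\in I(\sigma)$ and $I\sqsubseteq\Psi_F(I)$.

*Proof.* By Knaster–Tarski, $\mathrm{gfp}\,\Psi_F$ is the greatest $I$ with $I\sqsubseteq\Psi_F(I)$. ∎

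Since $\Psi_F(I)(\tau)$ is convex, it suffices to check generators of each $I(\tau)$. For a generator $y$, one exhibits $k\ge1$ and $t\le|y|/2$ with $(y,t)\in\Phi_F^k(I^\bullet)(\tau)$. The depth $k$ may depend on $\tau$ and $y$.

## 7 Limits of Exact Reasoning and Synthesis

### 7.1 Infinite Targets

**Theorem 7.1.** Already for $n=1$, there is no family of transformers $\mathcal T[C]$ on maps from $\Sigma$ to subsets of $[0,\infty]$ that satisfies, for all programs, postexpectations and states, both

$$\mathcal T[C_1;C_2]=\mathcal T[C_1]\circ\mathcal T[C_2]\qquad\text{and}\qquad\mathcal T[C](\downarrow\! f)(\sigma)=\mathrm{Ach}(C,f,\sigma).$$

*Proof.* Let $f=i$, $B=C_{\mathrm{count}}$ and $B'=(x:=0;C_{\mathrm{count}})$. From every state, both programs have the achievable set $[0,\infty)$. Hence $\mathcal T[A;B](\downarrow\! f)=\mathcal T[A;B'](\downarrow\! f)$ for every program $A$. Let $A$ be

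```
x := 1; c := 1; while (c = 1) { {c := 0} [1/2] {x := 2x} }
```

It outputs $x=2^k$ with probability $2^{-k-1}$. In $A;B$, the determinization that stops counting once $i\ge x$ has expectation $\infty$.

In $A;B'$, all runs from a given initial state that reach the counting loop enter it in the same state. Every pure determinization therefore has finite expectation, and so does every mixed one. Thus $\infty$ is achievable for $A;B$ but not for $A;B'$, a contradiction. ∎

### 7.2 The Complexity of Achievability

Call an instance $(C,f,\sigma,p)$ *effective* if variables range over $\mathbb N$, the target $p$ is rational, and all expressions, guards, probabilities and components of $f$ are given as primitive recursive functions, the last two with rational values. Determinizations may still use arbitrary guards.

**Theorem 7.2.** For effective instances:

1. Almost achievability, $p\in\mathrm{cl}(\mathrm{Ach}(C,f,\sigma))$, is in $\Pi^0_2$.
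2. Achievability is $\Sigma^1_1$-complete. It is hard already for $n=1$ and $f=p=1$, on instances where $p$ is almost achievable.
3. Some achievable instance has no witnessing determinization with hyperarithmetical guards.

*Proof.* (1) For downward closed sets, Scott closure is topological closure [1, Section 5.1]. So $p$ is almost achievable iff, for each rational $\varepsilon>0$, some mixed determinization exceeds $p_i-\varepsilon$ in every coordinate $i$. Such strict inequalities have a finite, checkable witness: a horizon, finitely many guard values and rational mixing weights.

(2) Achievability asserts that there exist guards and real weights such that, for every $\varepsilon$, some finite horizon yields more than $p_i-\varepsilon$ in every coordinate. This is a $\Sigma^1_1$ statement.

For hardness, recall that it is $\Sigma^1_1$-complete whether a nonempty primitive recursive tree $R\subseteq\mathbb N^*$ has an infinite branch [18, Chapter 16]. With sequences coded as numbers, consider

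```
u := ⟨⟩; b := 1;
while (b = 1) {
  C_count; u := append(u, i);
  if u ∈ R → { {b := 0} [1/2] {skip} }
  □  u ∉ R → { {while (true) {skip}} [2^(-i)] {b := 0} }
}
```

In each iteration, at most one coin outcome leads to another iteration. A pure determinization therefore produces a single sequence of choices of $i$, each reached with positive probability. If it ever counts forever or leaves $R$, it diverges with positive probability. So an almost surely terminating determinization yields an infinite branch, which is computable from its guards.

Conversely, a branch $\alpha$ gives an almost surely terminating determinization: stop counting when $i\ge\alpha(\mathrm{length}(u))$. A mixture terminates almost surely iff all its components of positive weight do. Hence $1$ is achievable iff $R$ has an infinite branch.

If $R$ has no infinite branch, it has a leaf. Walking to this leaf and then choosing $i$ terminates with probability at least $1-2^{-i}$. So $1$ is almost achievable for every $R$.

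(3) Apply the construction to a primitive recursive tree that has infinite branches but no hyperarithmetical one. Such a tree exists by a theorem of Kleene [18, Chapter 16]. ∎

Thus the efficient characterization of exact achievability asked for in [1] cannot exist in general: there is not even an arithmetical one. Likewise, no synthesis method that outputs computable guards is complete.

## 8 Case Study: Leaving the Casino Early

The casino loop of [1, Section 8.2] tracks the duration $i$ and the winnings $w$:

```
while (c = 1) {
  i := i + 1;
  if true → {c := 0} □ true → { {w := w + 1} [2/3] {w := 0; c := 0} }
}
```

Take $F=\{(i,w)\}$. Let $I=F$ where $c\ne1$. Where $c=1$, let $I$ be the convex hull of the points

$$\kappa_m(i,w)=\Big(i+3-2\big(\tfrac23\big)^m,\ \big(\tfrac23\big)^m(w+m)\Big)\quad(m\in\mathbb N),\qquad\kappa_\infty(i,w)=(i+3,0).$$

They satisfy $\kappa_0(i,w)=(i+1,w)$ and $\kappa_{m+1}(i,w)=\frac23\kappa_m(i+1,w+1)+\frac13(i+1,0)$, where $\infty+1=\infty$.

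For finite $m$, gambling $m$ times and then stopping shows that $(\kappa_m,0)\in\Phi_F^{m+2}(I^\bullet)$. Gambling throughout five unrollings shows that $(\kappa_\infty,t)\in\Phi_F^5(I^\bullet)$ with

$$t=\tfrac{16}{81}(i+7)\le\tfrac12(i+3).$$

Where $c\neq1$, one unrolling suffices. By Theorems 6.1 and 5.2, every point of $I$ is the exact outcome of a mixed determinization.

From $i=w=0$, we get $\kappa_2=(\frac{19}9,\frac89)$ and $\kappa_3=(\frac{65}{27},\frac89)$. So expected winnings of $\frac89$ are possible with expected duration at most $\frac{19}9$. The downward closure does not reveal this, since $\kappa_3$ dominates $\kappa_2$.

## 9 Related Work

The closest work is [1], from which we take the language, the notion of mixed determinization and the shape of the loop-free rules. Synthesis by guard strengthening is due to Batz et al. [2].

Sets of payoffs that justify themselves through promised continuations go back to the self-generation method of Abreu, Pearce and Stacchetti [3]. There, discounting makes promises vanish. Our halving condition takes over this role, much as uniform integrability does in the scalar lower-bound rule of Hark et al. [4].

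Almost-sure termination without nondeterminism is $\Pi^0_2$-complete [5]. Majumdar and Sathiyanarayana [6] prove $\Pi^1_1$-completeness of positive almost-sure termination under all schedulers. Our reduction shares their device of selecting tree branches with a counting loop.

**Multiobjective MDPs.** Sufficiency results for stationary policies and for finite mixtures of MD policies are known in several settings. These include discounted models [7], absorbing models [8], and cost minimization where infinite occupation measures have infinite cost [9]. Dufour and Prieto-Rumeau [10] match every performance vector with $n+1$ MD policies, assuming uniform absorption and bounded rewards. Main and Randour [11] match expected payoffs by finite mixtures of pure strategies that may use memory, assuming integrability under all strategies. Programs need not satisfy these assumptions, which is why we prove Theorem A.1.

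That proof uses the lexicographic description of faces found in [7, 11] and the idea of eventually stationary policies from [7]. It also adapts Ornstein's "plastering" construction [12], explained in [13], to minimize a cost while retaining lexicographic optimality. Van der Wal [14] gives a related extension of Ornstein's theorem to signed rewards. Ornstein's examples also show that memoryless strategies can fail at infinite values [2, 12].

## 10 Conclusion

The transformer $\mathsf{xmop}$ characterizes the finite outcomes of mixed determinizations exactly, and it determines $\mathsf{mop}$ by closure.

**Limitations and future work.** Infinite targets are excluded, as Theorem 7.1 requires. The completeness of Theorem 6.1 is semantic, and Theorem 5.2 is not an algorithm. By Theorem 7.2, complete automation is possible only for restricted classes of programs, and it would be useful to identify such classes. We have not treated continuous distributions or adversarial nondeterminism.

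## A Exact Payoffs in Infinite-State Markov Decision Processes

Fix an MDP with a countable state set $S$ and a set $T\subseteq S$ of absorbing terminal states. Each $s\notin T$ has a finite nonempty action set $A(s)$, and each action has finitely many successors. Write $P_ah(s)=\sum_{s'}P(s,a,s')h(s')$, summing over successors.

At each step, a *scheduler* draws a signal from a finitely supported distribution that depends on the history, and the signal determines the action. Histories record the signals. These schedulers induce the same laws on runs as the usual randomized history-dependent ones. An initial lottery over finitely many schedulers is again a scheduler. Only histories of positive probability are considered below.

Let $X_k$ be the state at time $k$, and let $\zeta$ be the hitting time of $T$. For a reward $g:T\to[0,\infty]^n$, the *payoff* of a scheduler $\pi$ is

$$\mathrm{ER}^\pi(s)=\mathbb E^\pi_s[g(X_\zeta);\ \zeta<\infty].$$

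Let $K(s)$ be the convex set of finite payoffs from $s$.

**Theorem A.1.** Every $p\in K(s_0)$ is a convex combination of the finite payoffs from $s_0$ of at most $n+1$ MD schedulers that agree outside a finite set of states.

We may assume $s_0\notin T$. We first pass to the face of $K(s_0)$ that has $p$ in its relative interior. Next we construct one MD scheduler whose payoff lies in this face. Finally, we show that its finite modifications generate the whole relative interior.

### A.1 Lexicographic Faces

Put $K_0=K(s_0)$. If $p\notin\mathrm{ri}\,K_j$, some linear functional $w_{j+1}$ is nonconstant on $K_j$ and attains its maximum over $K_j$ at $p$ [15, Corollary 11.6.2]. Let $K_{j+1}$ be its set of maximizers in $K_j$. The dimension drops at each step, so $p\in\mathrm{ri}\,K_r$ for some $r\le n$.

Let $\Lambda=(w_1,\dots,w_r):\mathbb R^n\to\mathbb R^r$, where $r=0$ is allowed. Let $L(s)$ be the possibly empty set of points of $K(s)$ at which $\Lambda$ is lexicographically greatest. Then $L(s_0)=K_r$.

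Put $S'=\{s\mid L(s)\neq\emptyset\}$. For $s\in S'$, let $v(s)$ be the value of $\Lambda$ on $L(s)$, and put

$$m(s)=\inf\{|x|\mid x\in L(s)\}<\infty.$$

Then $|v|\le\|\Lambda\|\,m$. On $S'\cap T$ we have $v=\Lambda g$ and $m=|g|$.

For $s\in S'\setminus T$, let $A'(s)$ consist of the actions $a$ that have all successors in $S'$ and satisfy $P_av(s)=v(s)$. Call a scheduler *optimal* from $s$ if its payoff lies in $L(s)$.

**Lemma A.2.**

1. Every continuation of an optimal scheduler is optimal. An optimal scheduler uses only states in $S'$ and actions in $A'$.
2. For $s\in S'\setminus T$, the set $A'(s)$ is nonempty and $m(s)=\min_{a\in A'(s)}P_am(s)$.

*Proof.* (1) Let the scheduler have payoff $x\in L(s)$. Let $\omega$ be a history with current state $s'$, possibly including the signal drawn at $s'$. The conditional payoff $x_\omega$ is finite, so it lies in $K(s')$.

Replacing the continuation after $\omega$ by one of payoff $y\in K(s')$ gives the total payoff $x+\Pr(\omega)(y-x_\omega)\in K(s)$. Hence $\Lambda y\le_{\mathrm{lex}}\Lambda x_\omega$ for all such $y$, that is, $x_\omega\in L(s')$. Now apply this both after a signal that selects $a$ and after each transition that follows it. All successors lie in $S'$, and $v(s')=P_av(s')$.

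(2) If $a\in A'(s)$ and $x_{s'}\in L(s')$ for each successor $s'$, then $\sum_{s'}P(s,a,s')x_{s'}\in L(s)$. By (1), every point of $L(s)$ is a convex combination of such sums. The claim follows since $|\cdot|$ is linear on $\mathbb R_+^n$. ∎

### A.2 An Optimal Memoryless Scheduler with Small Payoff

**Proposition A.3.** There is an MD scheduler $d$ with $\mathrm{ER}^d(s)\in L(s)$ and $|\mathrm{ER}^d(s)|\le4m(s)$ for all $s\in S'$.

We begin with the states where $m$ vanishes. At each nonterminal such state, let $d$ choose $a\in A'(s)$ with $P_am(s)=0$. Then $d$ never leaves $\{m=0\}$ and has payoff $0$ there. Also $v=0$ there. Put

$$T'=(S'\cap T)\cup\{s\in S'\mid m(s)=0\},\qquad Q=S'\setminus T'.$$

However $d$ is defined elsewhere, we have

$$\Lambda\,\mathrm{ER}^d=v\quad\text{and}\quad|\mathrm{ER}^d|=m\qquad\text{on }T'.\tag{2}$$

To define $d$ on $Q$, we use an auxiliary stopping problem. Stopping costs $b=m$ on $T'$ and $b=3m>0$ on $Q$. In this subsection, all stopping times are bounded and occur no later than the first visit to $T'$.

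A *menu* $N$ assigns a nonempty set $N(s)\subseteq A'(s)$ to each $s\in Q$. For $\beta\ge1$, put

$$V^N_\beta(s)=\inf\ \mathbb E_s^\pi\big[\beta^\theta b(X_\theta)\big],\qquad U^N=V_1^N,$$

where the infimum is over schedulers $\pi$ that respect $N$ and stopping times $\theta$.

By backward induction, $V^N_\beta$ is the decreasing limit of the iterates, starting from $b$, of the operator that keeps the value $b$ on $T'$ and maps $V$ to $\min\{b,\beta\min_{a\in N}P_aV\}$ on $Q$. As there are finitely many actions and successors, the limit satisfies

$$V^N_\beta=\min\Big\{b,\ \beta\min_{a\in N}P_aV^N_\beta\Big\}\qquad\text{on }Q.\tag{3}$$

Lemma A.2(2) gives $m\le U^N\le V^N_\beta\le b$. Exchanging infima shows that $V^N_\beta\downarrow U^N$ pointwise as $\beta\downarrow1$.

For the full menu, $U^{A'}=m$. Indeed, take an optimal scheduler with payoff $x$, and stop at time $k$ or on reaching $T'$. By Lemma A.2(1), the expected cost is at most

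$$|x|+3\,\mathbb E\big[|g(X_\zeta)|;\ k<\zeta<\infty\big].$$

This tends to $|x|$ as $k\to\infty$, because $x$ is finite. Now take the infimum over $x\in L(s)$.

**Lemma A.4 (Plastering Step).** Let $N$ be a menu with $U^N\le\lambda m$ for some $\lambda<2$, and let $z\in Q$. There are a menu $N'\subseteq N$ and a stopping time $\theta_z$, depending only on the visited states, such that:

1. $U^{N'}\le\lambda'm$ for some $\lambda'<2$.
2. $\mathbb E^\pi_z[b(X_{\theta_z})]\le2m(z)$ for every scheduler $\pi$ that respects $N'$.

*Proof.* Write $U=U^N$, and choose $\eta>0$ with $\lambda'=(1+\eta)\lambda<2$. Since $U(z)<2m(z)$, we can choose $\beta>1$ and then $k_z\in\mathbb N$ so that $V=V_\beta^N$ satisfies

$$V(z)+\tfrac3\eta\big(V(z)-U(z)\big)+3\beta^{-k_z}V(z)\le2m(z).\tag{4}$$

For $s\in Q$, let $e(s)\in N(s)$ minimize $P_aV(s)$. Put

$$G=\{s\in Q\mid V(s)<(1+\eta)U(s)\},\qquad H=\{s\in Q\mid V(s)<b(s)\}.$$

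On $Q$ we have $(1+\eta)U<2m<b$, so $G\subseteq H$. Define $N'(s)=\{e(s)\}$ on $G$ and $N'(s)=N(s)$ elsewhere. The MD scheduler $e$ respects $N'$.

Let $D\in\{G,H\}$, and let $\theta$ be the minimum of $k$ and the first time outside $D$. By (3), $V=\beta P_eV$ on $H$, so $\mathbb E_s^e[\beta^\theta V(X_\theta)]=V(s)$. Moreover, $b\le3V$, and $X_\theta\in D$ implies $\theta=k$. Therefore

$$\mathbb E^e_s[V(X_\theta)]\le V(s),\qquad\mathbb E_s^e[b(X_\theta);\ X_\theta\in D]\le3\beta^{-k}V(s).\tag{5}$$

*Proof of (1).* Take $D=H$. Outside $H$ we have $b=V$, so letting $k\to\infty$ in (5) gives $U^{N'}\le V$.

Let $U_0=b,U_1,\dots$ be the iterates decreasing to $U$. We show by induction that $U^{N'}\le(1+\eta)U_j$. This is clear for $j=0$, and on $T'$. On $G$ it follows from $U^{N'}\le V<(1+\eta)U$. On $Q\setminus G$ the two menus agree, so (3) and the induction hypothesis give

$$U^{N'}=\min\Big\{b,\min_{a\in N}P_aU^{N'}\Big\}\le(1+\eta)U_{j+1}.$$

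In the limit, $U^{N'}\le(1+\eta)U\le\lambda'm$.

*Proof of (2).* Take $D=G$ and $k=k_z$, and let $\theta_z=\theta$. Before time $\theta$, every scheduler that respects $N'$ agrees with $e$. Outside $G$ we have

$$b\le V+\tfrac3\eta(V-U).$$

Indeed, $b=V$ on $T'$, while on $Q\setminus G$ we have $V-U\ge\eta U\ge\eta b/3$.

By (3), $U\le P_eU$ on $Q$, so $\mathbb E_z^e[U(X_\theta)]\ge U(z)$. With (5), this gives

$$\mathbb E^e_z[(V-U)(X_\theta)]\le V(z)-U(z).$$

Split $\mathbb E^e_z[b(X_\theta)]$ according to whether $X_\theta\in G$. Since $V$ and $V-U$ are nonnegative, the last two displays and (5) bound it by the left side of (4). ∎

*Proof of Proposition A.3.* Enumerate $Q$. Starting from the menu $A'$, apply Lemma A.4 to each state in turn. At every state the menus form a decreasing sequence of nonempty finite sets, so we can choose $d(s)$ in their intersection. Define $d$ arbitrarily outside $S'$.

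For every $z\in Q$ we now have

$$\mathbb E_z^d[m(X_{\theta_z})]+2\,\mathbb E_z^d[m(X_{\theta_z});\ X_{\theta_z}\in Q]=\mathbb E^d_z[b(X_{\theta_z})]\le2m(z).$$

The first term is at least $m(z)$ by Lemma A.2(2). Hence

$$\mathbb E_z^d[m(X_{\theta_z});\ X_{\theta_z}\in Q]\le\tfrac12m(z),\qquad\mathbb E_z^d[m(X_{\theta_z});\ X_{\theta_z}\in T']\le2m(z).\tag{6}$$

Also $\theta_z\ge1$, because $b(z)>2m(z)$.

Fix $s\in Q$ and concatenate these stopping rules. Put $\rho_0=0$. If $X_{\rho_j}=z\in Q$, obtain $\rho_{j+1}$ by running $\theta_z$ from time $\rho_j$. Otherwise put $\rho_{j+1}=\rho_j$. Each $\rho_j$ is bounded, by finite branching. Iterating (6) gives

$$\mathbb E^d_s[m(X_{\rho_j});\ X_{\rho_j}\in Q]\le2^{-j}m(s),\qquad\mathbb E^d_s[m(X_{\rho_j});\ X_{\rho_j}\in T']\le4m(s).\tag{7}$$

Every run that reaches $T'$ has done so by some time $\rho_j$. So the vectors

$$x_j=\mathbb E^d_s\big[\mathrm{ER}^d(X_{\rho_j});\ X_{\rho_j}\in T'\big]$$

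increase to $\mathrm{ER}^d(s)$. By (2) and (7), $|\mathrm{ER}^d(s)|\le4m(s)$.

Finally, $v(X_k)$ is a martingale under $d$, since $d$ uses only actions in $A'$. Optional stopping and (2) give

$$v(s)=\Lambda x_j+\mathbb E_s^d[v(X_{\rho_j});\ X_{\rho_j}\in Q].$$

The last term tends to $0$, by (7) and $|v|\le\|\Lambda\|m$. Thus $\Lambda\,\mathrm{ER}^d(s)=v(s)$, so $\mathrm{ER}^d(s)\in L(s)$. States in $T'$ are covered by (2). ∎

### A.3 Finite Modifications

Let $\mathcal D$ be the convex hull of the finite payoffs from $s_0$ of those MD schedulers that differ from $d$ in finitely many states.

**Lemma A.5.** Let $\pi$ be optimal from $s_0$, and let $k\ge1$. Let $\pi_k$ follow $\pi$ for $k$ steps and $d$ afterwards. Then $\mathrm{ER}^{\pi_k}(s_0)\in\mathcal D$.

*Proof.* Let $G\subseteq S'$ be the finite set of nonterminal states that $\pi$ can visit before time $k$. For $z\in G$ and $a\in A'(z)$, consider the excursion that takes $a$ and then follows $d$ until the next visit to $G$. Let $\ell(z,a)$ be the probability that no such visit occurs, and let $r(z,a)$ be the expected reward collected on that event. The vector $r(z,a)$ is finite by Proposition A.3, and it is zero if $\ell(z,a)=0$.

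Form a finite MDP on $G$ in which action $a$ at $z$ performs this excursion in one step. If $\ell(z,a)>0$, the action moves with that probability to a new terminal state of reward $r(z,a)/\ell(z,a)$.

An MD scheduler of the finite MDP has the same payoff as the corresponding modification of $d$ on $G$. The scheduler $\pi_k$ also has a counterpart with the same payoff: it uses $\pi$ at its first $k$ visits to $G$, which are consecutive, and $d$ at all later visits.

It remains to see that every payoff of the finite MDP lies in the convex hull of its finitely many MD payoffs. Fix a linear functional $w$. For each discount factor $\gamma<1$, some MD scheduler maximizes the expected discounted $w$-reward [16, Theorem 6.2.10]. One MD scheduler does so along a sequence $\gamma\uparrow1$. Terminal rewards are bounded, so by bounded convergence it also maximizes the undiscounted $w$-reward. Hence no payoff can be strictly separated from the polytope of MD payoffs. ∎

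*Proof of Theorem A.1.* Let $x\in L(s_0)$ be the payoff of a scheduler $\pi$, and put $y_k=\mathrm{ER}^{\pi_k}(s_0)\in\mathcal D$.

Consider a history $\omega$ of $k$ steps that ends in a nonterminal state $s$. Passing from $\pi$ to $\pi_k$ replaces its conditional payoff $x_\omega\in L(s)$ by $\mathrm{ER}^d(s)\in L(s)$. So $\Lambda y_k=\Lambda x$, and $y_k\in L(s_0)$. Since $|\mathrm{ER}^d(s)|\le4m(s)\le4|x_\omega|$, we also have

$$|y_k-x|\le5\,\mathbb E^\pi_{s_0}\big[|g(X_\zeta)|;\ k<\zeta<\infty\big]\longrightarrow0.$$

Thus the convex set $\mathcal D\cap L(s_0)$ is dense in $L(s_0)$. Convex subsets of $\mathbb R^n$ with the same closure have the same relative interior [15, Corollary 6.3.1]. Hence $p\in\mathrm{ri}\,L(s_0)\subseteq\mathcal D$. By Carathéodory's theorem, at most $n+1$ finite modifications of $d$ suffice to represent $p$. ∎

## B Operational Semantics of the Exact Transformer

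We need a classical fact about convex sets that are not necessarily closed (see [17]).

**Lemma B.1.** Let $x_1,x_2,\dots$ be finitely or countably many points of a convex set $A\subseteq\mathbb R^n_+$, and let $\lambda_i>0$ sum to $1$. If $x=\sum_i\lambda_ix_i$ is finite, then $x\in A$.

*Proof.* Otherwise, $x$ can be properly separated from $\mathrm{conv}\{x_i\}$ [15, Theorem 11.3]. This gives $w$ with $w\cdot x_i\le w\cdot x$ for all $i$, strictly for some $i$. Averaging yields $w\cdot x<w\cdot x$. ∎

**Theorem B.2.** Let $F\in\mathbb X_n$ and $p\in\mathbb R_+^n$. Then $p\in\mathsf{xmop}[C](F)(\sigma)$ iff

$$p=\sum_{\tau\in\mathrm{supp}\,\mu}\mu(\tau)g(\tau)$$

for the subdistribution $\mu$ of final states under some scheduler of $\mathcal M_C$ from $\sigma$, and some choice of $g(\tau)\in F(\tau)$ for $\tau\in\mathrm{supp}\,\mu$.

*Proof.* A *plan* for $(C,F,\sigma)$ is a scheduler together with a label in $F(\tau)$ for each history that terminates in a state $\tau$. Let $Z$ be the label of the run, with $Z=0$ on divergence. We require the *value* $\mathbb E[Z]$ to be finite. Let $\mathsf{op}[C](F)(\sigma)$ be the convex set of values of plans.

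By Lemma B.1, the labels of histories with the same final state can be replaced by their conditional average. So the claim is equivalent to $\mathsf{xmop}[C]=\mathsf{op}[C]$. We prove this by induction on $C$, for all $n$ and $F$.

We use two operations on plans. *Cutting* a plan at a history gives a plan for the rest of the execution, whose value is the conditional expectation of $Z$. *Splicing* continues each of countably many mutually exclusive histories by a plan of its own. In both cases, values combine by the law of total expectation, since all terms are nonnegative.

**Loop-free constructs.** The cases of $\mathtt{skip}$ and assignment are immediate. For the two choices, cut or splice after the first step. At a guarded choice, the scheduler can put any distribution on the enabled branches. At a probabilistic choice, a branch of probability zero needs no plan, which agrees with $0\cdot\emptyset=\{0\}$. For $C_1;C_2$, cutting and splicing at the histories that complete $C_1$ give $\mathsf{op}[C_1;C_2]=\mathsf{op}[C_1]\circ\mathsf{op}[C_2]$.

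**Loops.** Let $W=\mathtt{while}(\varphi)\{B\}$ and $Y\in\mathbb X_n$. A *$k$-round* from $\sigma$ runs $W$ under some scheduler, and stops as soon as the body has been completed $k$ times.

- A history that leaves the loop earlier, in state $\tau$, carries a *payment* in $F(\tau)$.
- A history that completes the $k$-th iteration, in state $\tau$, carries a *promise* in $Y(\tau)$.

The expected payment $a$ and the expected promise $r$ must be finite. We claim that

$$\Phi_F^k(Y^\bullet)(\sigma)=\{(a+r,|r|)\mid (a,r)\text{ arises from a }k\text{-round from }\sigma\}.\tag{8}$$

For $k=0$, this is the definition of $Y^\bullet$. For $k+1$ and $\sigma\not\models\varphi$, both sides equal $F^\circ(\sigma)$. For $\sigma\models\varphi$, apply the induction hypothesis for $B$ in dimension $n+1$. It identifies the left side with the values of plans for $B$ whose labels lie in $\Phi_F^k(Y^\bullet)$. Cutting and splicing after the first iteration now give (8), because $|\cdot|$ is linear on $\mathbb R_+^n$.

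*Proof of $\mathsf{op}[W](F)\sqsubseteq\mathrm{gfp}\,\Psi_F$.* Take $Y=\mathsf{op}[W](F)$, and consider a plan of value $y\in Y(\sigma)$. Cut it after $k$ iterations, and promise the conditional values, which lie in $Y$. This is a $k$-round with $a+r=y$ and

$$|r|=\mathbb E\big[|Z|;\ \text{at least }k\text{ iterations are completed}\big].$$

Since $Z$ is integrable and vanishes on divergent runs, $|r|\to0$ as $k\to\infty$. If $y=0$, then $r=0$ for every $k$. In either case, $|r|\le|y|/2$ for some $k\ge1$. By (8), $Y\sqsubseteq\Psi_F(Y)$, and hence $Y\sqsubseteq\mathrm{gfp}\,\Psi_F$.

*Proof of $\mathrm{gfp}\,\Psi_F\sqsubseteq\mathsf{op}[W](F)$.* Take $Y=\mathrm{gfp}\,\Psi_F$. By (8) and $Y=\Psi_F(Y)$, for every state $\tau$ and every $y'\in Y(\tau)$ there is a finite lottery over rounds from $\tau$, each with $k\geq1$, whose expected payment and promise satisfy

$$a+r=y',\qquad|r|\le|y'|/2.$$

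Let $y\in Y(\sigma)$. Start with such a lottery for $(\sigma,y)$. Whenever a round ends in $\tau$ with promise $y'$, continue with such a lottery for $(\tau,y')$. Every round takes at least one step, so this defines a scheduler. Every terminating run receives exactly one payment, which we take as its label $Z$.

Let $a_j$ be the expected payment made within the first $j$ rounds, and let $r_j$ be the expected promise outstanding after them. By induction on $j$,

$$a_j+r_j=y,\qquad|r_j|\le2^{-j}|y|.$$

Monotone convergence gives $\mathbb E[Z]=\lim_j a_j=y$. Hence $y\in\mathsf{op}[W](F)(\sigma)$. ∎
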